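\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Simultaneous Directed Transfer Function Asymptotics for Dense Networks of Growing Size and Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baccal\'a, Takahashi and Sameshima obtained the limit laws of three forms of \textit{directed transfer function} (DTF) at one link and one frequency, for a fixed number of channels $K$ and a fixed order $p$. For a record of length $n$, we extend these laws to $Kp\le c_0n$, with $c_0$ a constant and $p$ as large as $n^{1-\eps}$, and make them simultaneous over all links and frequencies. No sparsity is assumed. A bias corrected estimator yields a confidence band of the minimax width $\sqrt{p\log(Kp)/n}$, and the classical covariance formulas remain correct when $Kp=o(n)$. Both conditions on $Kp$ are optimal in order: no estimator keeps the classical law when $Kp/n$ stays away from zero, and none keeps the pointwise rate $\sqrt{p/n}$ when $Kp/n\to\infty$.
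\end{abstract}

\section{Introduction}

The \textit{directed transfer function} (DTF) \cite{KB} measures, frequency by frequency, how much of one signal reaches another, directly or through other structures. Following Eichler's significance threshold \cite{Eichler}, Baccal\'a, Takahashi and Sameshima \cite{BTS} gave a common asymptotic theory for DTF, directed coherence (DC) and information DTF ($\iota$DTF). The estimated squared modulus is normal for an active link, and a weighted sum of at most two $\chi^2_1$ variables for an inactive one. Like the later frequency domain Wald tests of \cite{Reiter}, this theory fixes the number of channels $K$ and the model order $p$.

Reconstructing a network asks for more, since all links and frequencies are inspected together and $Kp$ may be comparable with the record length $n$. The classical theory for growing order takes $K$ fixed and $p^3=o(n)$ \cite{Berk,LR}. For large $K$, inference on impulse responses \cite{KPT} and partial coherences \cite{KP} relies on sparsity, while \cite{CJMS} concerns entries of the spectral matrix, which need no inversion or factorization. Without sparsity, \cite{MS} treats a linear contrast among proportionally many regressors when feedback lasts finitely many periods, and \cite{LT} mentions dense autoregressions as a possible extension. Closest in method is \cite{CK}, which builds on \cite{ZLZ,KL} and obtains normal limits for a precision matrix functional of independent $d$-dimensional data when $d\log^2n=o(n)$.

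Here we obtain both laws of \cite{BTS}, and a confidence band for the whole network, when $Kp\le c_0n$. We also show that the product $Kp$ is the right measure of difficulty. The estimator follows a known principle: approximate the target by a polynomial and estimate the polynomial without bias \cite{LNS,KV}. Two obstacles are particular to our setting. First, spectral factorization is discontinuous in the uniform norm, so for growing $p$ a uniformly small error in the spectrum need not give a small error in DTF. We show that it does in random complex directions, and that this suffices. Second, when $Kp\asymp n$ the nonlinear terms of the estimator are not negligible, and the Gaussian approximation must include them at all links and frequencies at once.

Sec.~\ref{sec:back} defines the model and the estimator, and Sec.~\ref{sec:res} presents the results. The examples of Sec.~\ref{sec:ill} explain why the usual estimator must be changed and why $Kp$ cannot be larger. Sec.~\ref{sec:disc} discusses scope. Formal statements and proofs are in the Appendix.

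\section{Background}\label{sec:back}

We observe $x(1),\dots,x(n)$ from the stationary $K$-channel model, $K\ge2$,
\begin{equation}
x(t)=\sum_{l=1}^pA(l)x(t-l)+w(t),\qquad \E w(t)w(t)^T=\Sigma=[\sigma_{ij}].
\end{equation}
Put $\Ab(z)=I-\sum_lA(l)z^l$ and $H=\Ab^{-1}$. With $z=e^{-\jj2\pi\lambda}$ and $\jj=\sqrt{-1}$, the three forms of DTF from $j$ to $i$ are
\begin{equation}\label{eq:dtf}
\gamma_{ij}(\lambda)=s\,H_{ij}(z)\,\big[H(z)\,S\,H(1/z)^T\big]_{ii}^{-1/2},
\end{equation}
with $s$ and $S$ as in Table~\ref{tab}. Any one form is fixed from now on. The factor $\sigma_{jj}^{1/2}$ follows the appendix of \cite{BTS}; the proofs are the same for $\sigma_{ii}^{1/2}$.

\begin{table}[h]
\centering
\caption{The three normalizations in \eqref{eq:dtf}.}\label{tab}
\begin{tabular}{cccc}
\hline
 & DTF & DC & $\iota$DTF\\ \hline
$s$ & $1$ & $\sigma_{jj}^{1/2}$ & $\sigma_{jj}^{1/2}$\\
$S$ & $I$ & $I\odot\Sigma$ & $\Sigma$\\ \hline
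\end{tabular}
\end{table}

Write $\|\cdot\|$ for the operator norm and $\|R\|_\T=\sup_{|z|=1}\|R(z)\|$. For fixed $M\ge2$ and $\eps\in(0,1)$ we assume:
\begin{enumerate}
\item[(A1)] $\det\Ab(z)\ne0$ for $|z|\le1$, and $\|\Ab\|_\T,\|H\|_\T,\|\Sigma\|,\|\Sigma^{-1}\|\le M$.
\item[(A2)] $w(t)$ is a fixed linear image of $\xi(t)$, where the $\xi(t)$ are i.i.d.\ with independent coordinates of mean zero and variance one, and $\E e^{\xi_k(t)^2/M^2}\le2$.
\item[(A3)] $p\le n^{1-\eps}$ and $Kp\le c_0n$, for a sufficiently small $c_0=c_0(M,\eps)>0$.
\end{enumerate}
Gaussian innovations satisfy (A2). All $K^2p$ coefficients may be nonzero.

To work with real quantities, let $\gamma_a=\re(e^{-\jj\varphi}\gamma_{ij}(\lambda))$ for an index $a=(i,j,\lambda,\varphi)$. Let $\Gamma$ be the covariance matrix of $(x(t-1),\dots,x(t-p))$ and $\mathbf A=[A(1)\cdots A(p)]$. We denote by $\Omega_{aa'}$ the classical covariance, obtained as in \cite{BTS} by applying the delta method to $\gamma_a,\gamma_{a'}$, as functions of $(\mathbf A,\Sigma)$, with the block diagonal matrix
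\begin{equation}\label{eq:classical}
\operatorname{diag}\big(\Gamma^{-1}\otimes\Sigma,\ \operatorname{Cov}(\operatorname{vec}w(t)w(t)^T)\big).
\end{equation}

\subsection{The Estimator}

Let $\theta=(\E x(t)x(t-l)^T)_{l=0}^p$. For any tuple $Z=(Z_0,\dots,Z_p)$ of complex $K\times K$ matrices, put $Z_{-l}=Z_l^T$ for $l\ge1$ and form the Yule--Walker quantities
\begin{equation}\label{eq:yw}
\Gamma_Z=[Z_{u-l}]_{l,u=1}^p,\quad
\mathbf A_Z=[Z_1\cdots Z_p]\Gamma_Z^{-1},\quad
\Sigma_Z=Z_0-\mathbf A_Z[Z_1\cdots Z_p]^T .
\end{equation}
These determine $\Ab_Z$ and
\begin{equation}\label{eq:hz}
H_Z(z)=\Ab_Z(1/z)^T\big(\Ab_Z(z)\Ab_Z(1/z)^T\big)^{-1}.
\end{equation}
Formula \eqref{eq:dtf} then defines a function $f_{ij\lambda}(Z)$ with $f_{ij\lambda}(\theta)=\gamma_{ij}(\lambda)$. Replace the inverses in \eqref{eq:yw} and \eqref{eq:hz}, and the powers $\pm1/2$ in \eqref{eq:dtf} and Table~\ref{tab}, by
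\begin{equation}\label{eq:binom}
X^\beta\ \longmapsto\ (\log n)^\beta\sum_{0\le u\le\log^3n}\binom\beta u\Big(\frac X{\log n}-I\Big)^u .
\end{equation}
This turns $f_{ij\lambda}$ into a polynomial $P_{ij\lambda}$. Let $D\asymp\log^9n$ be an integer bounding all the degrees. The polynomial $P_a=\frac12(e^{-\jj\varphi}P_{ij\lambda}+e^{\jj\varphi}P_{ij,-\lambda})$ has real coefficients; define $f_a$ likewise.

Cut the record into $m=\lceil n^{\eps/4}\rceil$ consecutive pieces of length $\lfloor n/m\rfloor$. The $k$-th \emph{epoch} $T_k$ is the $k$-th piece without its first $\lceil n^{1-\eps/2}\rceil$ times. The common epoch length $b$ satisfies $mb/n\to1$. Put
\[
Y_k=\Big(\frac1b\sum_{t\in T_k}x(t)x(t-l)^T\Big)_{l=0}^p .
\]
For a polynomial $P(Z)=\sum_{r\le m}P^{(r)}[Z,\dots,Z]$, written with symmetric $r$-linear forms, let
\begin{equation}\label{eq:U}
\Us P=\sum_r\binom mr^{-1}\sum_{k_1<\dots<k_r}P^{(r)}[Y_{k_1},\dots,Y_{k_r}].
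\end{equation}
For $n$ so large that $m\ge2D$, the estimates of DTF and of its covariance are
\begin{equation}\label{eq:est}
\tilde\gamma_{ij}(\lambda)=\Us P_{ij\lambda},\qquad
\hat V_{aa'}=\frac np\big(\Us P_a\;\Us P_{a'}-\Us(P_aP_{a'})\big).
\end{equation}
The second is the unbiased covariance estimator for $U$-statistics studied in \cite{WL}.

\section{Result Overview}\label{sec:res}

Limits are taken along an arbitrary sequence of models obeying (A1)--(A3). Links and frequencies may change with $n$, so the results are uniform. The level $\alpha\in(0,1)$ is fixed.

The normalized errors $\sqrt{n/p}\,(\Us P_a-\gamma_a)$ behave as a centered Gaussian field. Its covariance $V$ is bounded, is estimated consistently by $\hat V$, and satisfies
\begin{equation}\label{eq:V}
V_{aa'}=\Omega_{aa'}/p+O(Kp/n)+o(1),\qquad V_{aa}\ge\Omega_{aa}/p-o(1).
\end{equation}
For one triple $(i,j,\lambda)$, let $\mathbf V,\hat{\mathbf V},\boldsymbol\Omega$ be the $2\times2$ blocks given by $\varphi=0,\pi/2$. Let $\mathbf g,\tilde{\mathbf g}\in\mathbb R^2$ hold the real and imaginary parts of $\gamma_{ij}(\lambda),\tilde\gamma_{ij}(\lambda)$.

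\subsection{Confidence Intervals}

If $\mathbf g^T\boldsymbol\Omega\mathbf g/p$ stays away from zero, then
\begin{equation}\label{eq:ci}
\sqrt{\frac np}\;\frac{|\tilde\gamma_{ij}(\lambda)|^2-|\gamma_{ij}(\lambda)|^2}{2(\tilde{\mathbf g}^T\hat{\mathbf V}\tilde{\mathbf g})^{1/2}}\ \stackrel d\to\ \mathcal N(0,1).
\end{equation}

The main result is simultaneous. Let $\mathcal T$ be any nonempty, nonrandom set of triples with $\lambda\in[0,1/2]$, for instance all of them. For each link choose an $n^{-4}$-net, of at most $n^4$ points, among its frequencies in $\mathcal T$. Combining these with the $2n$ angles that are multiples of $\pi/n$ gives a set $\mathcal A$ of at most $n^8$ indices. Let $\hat V^+$ be a positive semidefinite matrix nearest to $(\hat V_{aa'})_{a,a'\in\mathcal A}$ in the entrywise maximum norm. Let $\hat c$ be the $(1-\alpha)$-quantile of the largest coordinate of $\mathcal N(0,\hat V^+)$, and put $\hat r=(\hat c+\log^{-2}n)\sqrt{p/n}$. Then (Theorem~\ref{thm:ci})
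\begin{gather}
\Pr\big\{|\tilde\gamma_{ij}(\lambda)-\gamma_{ij}(\lambda)|\le\hat r\ \text{ for all }(i,j,\lambda)\in\mathcal T\big\}\ge1-\alpha-o(1),\label{eq:band}\\
\Pr\big\{\hat r\le C_\alpha\sqrt{p\log(Kp)/n}\big\}\to1,\label{eq:width}
\end{gather}
where $C_\alpha$ depends only on $\alpha,M,\eps$. The coverage tends to exactly $1-\alpha$ if $\sup_{\mathcal T}\tr\boldsymbol\Omega/p$ stays away from zero. That is automatic when DTF vanishes somewhere on $\mathcal T$.

\subsection{Null Hypothesis Test}

Under $H_0:\gamma_{ij}(\lambda)=0$, with $l_1,l_2$ the eigenvalues of $\mathbf V$ and independent $\chi^2_1$ variables $\chi^2_{1,1},\chi^2_{1,2}$,
\begin{equation}\label{eq:null}
\sup_y\Big|\Pr\Big\{\frac np|\tilde\gamma_{ij}(\lambda)|^2\le y\Big\}-\Pr\{l_1\chi^2_{1,1}+l_2\chi^2_{1,2}\le y\}\Big|\to0 .
\end{equation}
Declaring active all triples with $|\tilde\gamma_{ij}(\lambda)|>\hat r$ controls the probability of any false detection (Theorem~\ref{thm:null}). By \eqref{eq:V}, when $Kp=o(n)$ the variance in \eqref{eq:ci} and the weights in \eqref{eq:null} are, after rescaling, the classical ones.

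\subsection{Optimality}

Theorem~\ref{thm:opt} gives three limits that apply to every method. If $Kp/n\to\infty$, the pointwise rate $\sqrt{p/n}$ is unattainable. If $Kp/n$ stays away from zero, the classical law $\mathcal N(0,\boldsymbol\Omega/p)$ is unattainable. For the whole network, the order of the width in \eqref{eq:width} cannot be reduced.

\section{Illustrations}\label{sec:ill}

In both examples $\xi(t)$ is standard Gaussian white noise. The calculations are in Sec.~\ref{sec:opt}.

\begin{example}\label{ex:ls}
A one-way link is recorded together with $K-2$ unrelated channels:
\[
x_1(t)=\xi_1(t),\quad x_2(t)=x_1(t-1)+\xi_2(t),\quad x_k(t)=\tfrac12x_k(t-1)+\xi_k(t)\ \ (k\ge3).
\]
Nothing travels from $x_2$ to $x_1$. Yet for $\sqrt n\ll K\ll n$, least squares with the correct order $p=1$ gives
\begin{equation}\label{eq:ls}
\hat H_{12}(z)=-\frac{zK}{8n}\,(1+o_P(1)).
\end{equation}
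The statistic of \cite{BTS} therefore diverges while its estimated weights stay bounded in probability. That test reports the absent link with probability tending to one, whereas the test based on \eqref{eq:null} has asymptotic size $\alpha$. The bias is of the feedback type analysed in \cite{MS}.
\end{example}

\begin{example}\label{ex:hidden}
A source common to $x_1$ and $x_2$ can be spread over the other channels. Fix $\lambda$ and let $h=\lceil p/2\rceil$. Choose signs $c_l$ so that $\psi(z)=h^{-1}\sum_{l=0}^{h-1}c_lz^l$ has modulus at least $1/2$ at $\lambda$; the signs of either $\cos2\pi\lambda l$ or $\sin2\pi\lambda l$ will do. Let $\omega_1=\omega_2=0$ and $\omega_k=\pm(K-2)^{-1/2}$ for $k\ge3$, and put
\begin{equation}\label{eq:hidden}
x(t)=\xi(t)+\kappa\,\omega\,y(t),\qquad y(t)=\frac1h\sum_{l=0}^{h-1}c_l\big(\xi_1(t+l)+\xi_2(t+l+h)\big).
\end{equation}
For small $\kappa$ this is a stable autoregression of order at most $p$, with $|\gamma_{21}(\lambda)|\ge\kappa^2/5$. The pair $(x_1,x_2)$ alone is white noise. With the signs of $\omega$ unknown, the full record also cannot be told from white noise as long as $\kappa^2\ll p\sqrt K/n$. This level exceeds $\sqrt{p/n}$ exactly when $Kp>n$.
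\end{example}

\section{Discussion}\label{sec:disc}

In \cite{BTS}, DTF defines \textit{Granger influenciability}, whose absence is a statement about all frequencies. Taking $\mathcal T$ to be one link at all frequencies gives a test of it with exact asymptotic size. Taking all links gives a map of the network with controlled family-wise error. Relative to the rate $\sqrt{p/n}$ for a single link at a single frequency, the whole map costs a factor $\sqrt{\log(Kp)}$. This holds even when the number $K^2p$ of unknown coefficients is a fixed fraction of the number $Kn$ of recorded values.

The results describe what is statistically possible. The constant $c_0$ is not optimized, and it depends on the conditioning bound $M$. The estimator is not tuned for practical record lengths: $m\ge2D$ requires very large $n$, and direct evaluation of \eqref{eq:est} takes quasi-polynomial time. We leave open the best $c_0$ and the existence of a fast algorithm on the same range.

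\section*{\centering Appendix}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Propositions}

We write $|\cdot|$ for the Euclidean norm of any array, so that for matrices it is the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants $C,c>0$ may change from line to line. They depend only on $M$ and $\eps$, and not on $c_0$, which is chosen last. Throughout, $n$ is large and
\[
d=p(K+2D),\qquad \rho=d/n=Kp/n+o(1).
\]
By (A1), the spectral density $H\Sigma H^*$ has eigenvalues in $[M^{-3},M^3]$. So does the covariance matrix of any stretch of the process, and in particular $\Gamma=\Gamma_\theta$.

\subsection{Main Asymptotic Tools}

We use the following known facts.

\smallskip\noindent(T1) \emph{Hanson--Wright inequality} \cite{RV}. If $\xi$ has independent coordinates as in (A2), then $\Pr\{|\xi^TQ\xi-\tr Q|>y\}\le2\exp(-c\min\{y^2/|Q|^2,y/\|Q\|\})$. A finite stretch $\mathbf x$ of the process is the image of such coordinates under an operator of norm at most $M^{3/2}$. So the same bound holds for $\mathbf x^TQ\mathbf x-\E\mathbf x^TQ\mathbf x$, whose $L^q$ norm is therefore at most $Cq|Q|$.

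\smallskip\noindent(T2) \emph{Maurey--Pisier inequality} \cite{Pisier}. Let $\phi$ be a polynomial map into a finite-dimensional normed space, and $G,G'$ i.i.d.\ centered Gaussian vectors. For $q\ge1$,
$\E\|\phi(G)-\E\phi(G)\|^q\le(\pi/2)^q\,\E\|\nabla\phi(G)[G']\|^q$.

\smallskip\noindent(T3) If $q\ge2$ and $\E[Y\mid X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ \cite{Rio}. Now let $g_L$, for $L\subset\{1,\dots,m\}$, be a function of independent variables $(\eta_k)_{k\in L}$ that has mean zero in each of them. Splitting according to whether $1\in L$, then $2\in L$, and so on, gives
\[
\Big\|\sum_Lg_L\Big\|_q^2\le\sum_L(q-1)^{|L|}\|g_L\|_q^2 .
\]

\smallskip\noindent(T4) For $\Phi:\mathbb R^N\to\mathbb R$ with three bounded derivatives, let $\mathcal L(\Phi)$ be the supremum of the sum of the moduli of all its second and third partial derivatives. For $N\ge2$, $y\in\mathbb R$ and $0<\delta\le1$ there is such a $\Phi$ with $1\{\max\le y\}\le\Phi\le1\{\max\le y+\delta\}$ and $\mathcal L(\Phi)\le C(\delta^{-1}\log N)^3$ \cite{CCK}. By Nazarov's inequality \cite{Naz}, the maximum of $N$ centered jointly Gaussian variables of variances at least $\sigma^2$ falls in a given interval of length $\delta$ with probability at most $C\delta\sigma^{-1}\sqrt{\log N}$.

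\smallskip\noindent(T5) Let $R$ be a centered Gaussian $K\times K$ trigonometric polynomial of degree at most $p$, with $\E|u^*R(z)v|^2\le p\sigma^2$ for unit $u,v$ and $|z|=1$. Then $\|R\|_\T$ has $L^{2D}$ norm at most $C\sigma\sqrt d$. Indeed, by Bernstein's inequality and $1/4$-nets of the sphere, $\|R\|_\T$ is at most a constant times the largest of $Cp\,9^{4K}$ variables $|u^*R(z)v|$, and $\log p\le D$.

\subsection{DTF Behaviour near $\theta$}

For a tuple $U$ let $F_U(z)=\sum_{|l|\le p}U_lz^l$ and $\|U\|_*=\|F_U\|_\T$. Then
\[
\|\Gamma_U\|\le\|U\|_*\le3\sqrt p\,|U|.
\]
For a trigonometric polynomial $R$, let $[R]$ be the block row of its coefficients of $z,\dots,z^p$. By Parseval's identity, $\|[R]\|\le\|R\|_\T$ and $|[RF_U]|\le\sqrt2\|R\|_\T|U|$. If $R$ contains only the powers $z,\dots,z^p$, then also $[RF_U]=[R]\Gamma_U$ and $\|R\|_\T\le\sqrt p\,\|[R]\|$.

The Yule--Walker equations read $[\Ab_ZF_Z]=0$. For $\|U\|_*\le c$ their solution is the Neumann series $\Ab_{\theta+U}=\sum_{r\ge0}X_r(U)$. Here $X_0=\Ab$, while for $r\ge1$ the polynomial $X_r$ contains only $z,\dots,z^p$, is homogeneous of degree $r$ in $U$, and satisfies
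\begin{equation}\label{eq:rec}
[X_r]=-[X_{r-1}F_U]\Gamma^{-1},\qquad \|X_r\|_\T\le\sqrt p\,(C\|U\|_*)^r .
\end{equation}
The factor $\sqrt p$ is the first obstacle named in the Introduction. Define
\[
\nu(U)=\max\Big\{\|U\|_*,\ \sup_{r\ge1}\|X_r(U)\|_\T^{1/r}\Big\},
\]
so that $\nu(\tau U)=|\tau|\nu(U)$ for complex $\tau$. Let $G,G'$ be independent tuples with i.i.d.\ standard complex Gaussian entries. In these directions the factor disappears.

\begin{proposition}\label{p:gauge}
$\|\nu(G)\|_{2D}\le C\sqrt d$.
\end{proposition}

\begin{proof}
By (T5), $\|G\|_*$ has $L^{2D}$ norm at most $C\sqrt d$. By \eqref{eq:rec} this also controls all $r>2D$, for which $p^{1/(2r)}\le2$.

Let $\dot X_r$ be the derivative of $X_r$ at $U$ in a direction $U'$. From \eqref{eq:rec},
\[
[\dot X_r]=-[X_{r-1}F_{U'}]\Gamma^{-1}-[\dot X_{r-1}]\Gamma_U\Gamma^{-1},\qquad \dot X_0=0 .
\]
Hence $|[\dot X_r]|\le\sigma_r(U)|U'|$, where
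\[
\sigma_r(U)=C\sum_{u=0}^{r-1}\|X_u(U)\|_\T\,(C\|U\|_*)^{r-1-u}.
\]
Take $U=G$ and $U'=G'$. Given $G$, the polynomial $\dot X_r$ satisfies (T5) with $\sigma=\sigma_r(G)$. Moreover $\E X_r(G)=0$ for $r\ge1$, because the law of $G$ is invariant under multiplication by a phase.

For $1\le r\le2D$, let $\mu_r$ be $d^{-r/2}$ times the $L^{2D/r}$ norm of $\|X_r(G)\|_\T$, and put $\mu_0=M$. Then (T2), (T5) and H\"older's inequality give
\[
\mu_r\le Cd^{-(r-1)/2}\|\sigma_r(G)\|_{2D/r}\le\sum_{u<r}C^{r-u}\mu_u .
\]
By induction $\mu_r\le M(2C)^r$. So each $\|X_r(G)\|_\T^{1/r}$ has $L^{2D}$ norm at most $C\sqrt d$. Taking the maximum over $r\le2D$ costs a factor $(2D)^{1/(2D)}\le2$.
\end{proof}

\begin{proposition}\label{p:hol}
There is $c_1=c_1(M)>0$ with the following property. If $\nu(U)\le c_1$, $|U'|\le c_1/\sqrt p$ and $\lambda\in\mathbb C$ has $|\im\lambda|\le c_1/p$, then at $Z=\theta+U+U'$,
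\[
|P_{ij\lambda}(Z)|\le C,\qquad |P_{ij\lambda}(Z)-f_{ij\lambda}(Z)|\le e^{-c\log^2n}.
\]
\end{proposition}

\begin{proof}
We have $\|\Gamma_Z-\Gamma\|\le\|Z-\theta\|_*\le4c_1$ and $\|\Ab_{\theta+U}-\Ab\|_\T\le\sum_{r\ge1}c_1^r$. Subtracting the Yule--Walker equations gives
\[
[\Ab_Z-\Ab_{\theta+U}]=-[\Ab_{\theta+U}F_{U'}]\Gamma_Z^{-1},
\]
whose norm is at most $C|U'|$. Thus $\|\Ab_Z-\Ab\|_\T\le Cc_1$, and then $\|\Sigma_Z-\Sigma\|\le Cc_1$ by \eqref{eq:yw}. By Bernstein's inequality, passing from $\re\lambda$ to $\lambda$ moves $\Ab_Z(z^{\pm1})$ by at most $Cc_1$.

Each $X$ that is raised to a power in the definition of $f_{ij\lambda}(Z)$ therefore lies within $Cc_1$ of its value at $(\theta,\re\lambda)$. That value is Hermitian with spectrum in $[M^{-3},M^3]$. For small $c_1$ it follows that $|f_{ij\lambda}(Z)|\le C$ and $\|X/\log n-I\|\le1-c/\log n$. Each substitution \eqref{eq:binom} then has error $e^{-c\log^2n}$, which the remaining operations magnify by at most $C\sqrt p$.
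\end{proof}

For a symmetric tensor $Q$ of order $r\ge2$, let $\|Q\|_\flat$ be the largest operator norm among the matrices obtained by using $\ell$ of its indices for rows and $r-\ell$ for columns, $1\le\ell<r$.

\begin{proposition}\label{p:tensor}
Let $P$ be $P_a$ or $p^{-1}\partial_\lambda P_a$, and $P_r=\nabla^rP(\theta)/r!$. Then
\[
\sqrt{r!}\,|P_r|\le C^r\sqrt p\;d^{(r-1)/2}\quad(r\ge1),\qquad
\sqrt{r!}\,\|P_r\|_\flat\le C^rp\,d^{(r-2)/2}\quad(r\ge2).
\]
\end{proposition}

\begin{proof}
Only $r\le D$ matters. By Proposition~\ref{p:hol} and Cauchy's estimates in $\lambda$ and $U'$, we have $|\nabla P(\theta+U)|\le C\sqrt p$ and $\|\nabla^2P(\theta+U)\|\le Cp$ when $\nu(U)\le c_1$. Cauchy's estimate along $\tau\mapsto\theta+\tau U$ now gives, for every $U$,
\begin{equation}\label{eq:cauchy}
|P_r[U^{r-1},\cdot\,]|\le C^r\sqrt p\,\nu(U)^{r-1},\qquad
\|P_r[U^{r-2},\cdot\,,\cdot\,]\|\le C^rp\,\nu(U)^{r-2}.
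\end{equation}
Here $U^u$ stands for $u$ copies of $U$. Wick's formula gives $\E|Q[G^u]|^2=u!\,|Q|^2$ for symmetric $Q$ of order $u$. Taking $U=G$ in \eqref{eq:cauchy} and using Proposition~\ref{p:gauge} proves the first claim.

For the second, let $r=u+v+2$ and let $Q,Q'$ be unit tensors of orders $u+1$ and $v+1$. We must bound $P_r[Q,Q']$, and may take both symmetric. Wick's formula gives
\[
\E\,P_r\big[(G+G')^{r-2},\,Q[\bar G^{\,u},\cdot\,],\,Q'[\bar G'^{\,v},\cdot\,]\big]=\binom{r-2}u\,u!\,v!\;P_r[Q,Q'],
\]
where bars denote conjugation and the other binomial terms vanish by phase invariance. The right side is $(r-2)!\,P_r[Q,Q']$. By Cauchy--Schwarz, \eqref{eq:cauchy} and Proposition~\ref{p:gauge}, the left side has modulus at most $C^rp\,d^{(r-2)/2}\sqrt{u!\,v!}$. Since $u!\,v!\le(r-2)!$, the claim follows.
\end{proof}

\subsection{Asymptotic Estimator Behaviour}

Every symmetric function of $Y_1,\dots,Y_m$ that is affine in each argument has the form \eqref{eq:U}, so it is determined by its values at $Y_1=\dots=Y_m$. We may therefore center \eqref{eq:U} at $\theta$. With $\eta_k=\sqrt b\,(Y_k-\theta)$ and $\eta_I=(\eta_k)_{k\in I}$, this gives
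\begin{equation}\label{eq:W}
W_a:=\sqrt{n/p}\,\big(\Us P_a-P_a(\theta)\big)=\sum_{I\ne\emptyset}h^a_I,\qquad h_I^a=\binom m{|I|}^{-1/2}Q^a_{|I|}[\eta_I],
\end{equation}
where $Q_r^a=\sqrt{n/p}\,\binom mr^{-1/2}b^{-r/2}(P_a)_r$. As $\binom mr\ge(m/2)^r/r!$ for $r\le D$, Proposition~\ref{p:tensor} yields
\begin{equation}\label{eq:Q}
|Q_r^a|\le C^r\rho^{(r-1)/2},\qquad \|Q_r^a\|_\flat\le C^r\sqrt{p/n}\;\rho^{(r-2)/2}.
\end{equation}
The estimate $\hat V_{aa'}$ is unchanged by adding constants to $P_a,P_{a'}$. Also, $\Us$ of a product averages over pairs of disjoint sets of epochs. Hence
\begin{equation}\label{eq:R}
\hat V_{aa'}=\sum_{I,J\ne\emptyset}c_{IJ}\,h_I^ah_J^{a'},
\end{equation}
with $c_{IJ}=1$ if $I\cap J\ne\emptyset$, and $c_{IJ}=1-\binom m{|J|}/\binom{m-|I|}{|J|}=O(D^2/m)$ otherwise.

\begin{proposition}\label{p:couple}
On an enlarged probability space there are independent $Y_1',\dots,Y_m'$, each distributed as $Y_1$, whose substitution for $Y_1,\dots,Y_m$ changes $W_a$ and $\hat V_{aa'}$ by $o_P(1/n)$, uniformly in $a,a'$.
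\end{proposition}

\begin{proof}
By Bernstein's inequality for $\Ab$, we have $\|H(z)\|\le2M$ for $|z|\le1+c/p$. So the $l$-th moving average coefficient has norm at most $2Me^{-cl/p}$. Define $Y_k'$ by replacing all innovations before the $k$-th piece with independent copies, drawn afresh for each $k$. These tuples are independent and have the right law. The discarded stretch has length at least $pn^{\eps/2}$, so $\E|Y_k-Y_k'|\le\exp(-n^{\eps/3})$.

By (T1), $\E|\eta_k|^2\le CpK^2$. Thus, with probability tending to one, all $|\eta_k|\le n^2$ in both versions. On this convex set \eqref{eq:W} and \eqref{eq:R} have Lipschitz constants $n^{O(D)}=\exp(O(\log^{10}n))$, by \eqref{eq:Q}.
\end{proof}

In the proofs of Theorems~\ref{thm:ci} and~\ref{thm:null} we may thus take the epochs to be independent, and we do so in the next three propositions. We define $V_{aa'}=\E W_aW_{a'}$ for independent epochs. By Proposition~\ref{p:hol}, replacing $P_a(\theta)$ by $\gamma_a$ in \eqref{eq:W} costs $o(1/n)$.

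Fix $q=2400/\eps$, so that $N^{3/q}\le n^{\eps/100}$ for $N\le n^8$. By (T1), $\|\langle U,\eta_k\rangle\|_{2q}\le C|U|$ for real $U$. In particular $\Lambda=\operatorname{Cov}\eta_k$ has $\|\Lambda\|\le C$. Applying the bound to one variable at a time, with Minkowski's inequality, gives for every real tensor $Q$
\begin{equation}\label{eq:mult}
\|Q[\eta_I]\|_{2q}\le C^{|I|}|Q|.
\end{equation}
We choose $c_0$ so small that the geometric series in $C\sqrt\rho$ below have ratio at most $1/2$. Put
\[
\Delta_k^a=\sum_{I\ni k}h_I^a,\qquad \tilde\Delta_k^a=\sum_{I\ni k}h^a_I/|I|.
\]
A fraction $r/m$ of the $r$-element sets contain $k$. So (T3), \eqref{eq:mult} and \eqref{eq:Q}, together with its analogue for $p^{-1}\partial_\lambda P_a$, give
\begin{equation}\label{eq:mom}
\|W_a\|_q\le C,\qquad\|\partial_\lambda W_a\|_q\le Cp,\qquad\|\Delta^a_k\|_q+\|\tilde\Delta^a_k\|_q\le C/\sqrt m .
\end{equation}

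\begin{proposition}\label{p:prod}
Let $R=\sum_{I,J\ne\emptyset}c_{IJ}h_I^ah_J^{a'}$, where $|c_{IJ}|\le1$, and $|c_{IJ}|\le CD^2/m$ for disjoint $I,J$. Then $\|R-\E R\|_q\le n^{-\eps/9}$.
\end{proposition}

\begin{proof}
Let $\E_k$ integrate out $\eta_k$, and let $\Pi_L=\prod_{k\in L}(1-\E_k)\prod_{k\notin L}\E_k$. Then $R-\E R=\sum_{L\ne\emptyset}\Pi_LR$. The term $\Pi_L(h^a_Ih^{a'}_J)$ vanishes unless $I\triangle J\subset L\subset I\cup J$. Group the remaining terms by
\[
r=|I|,\quad r'=|J|,\quad v=|I\cap J\cap L|,\quad \ell=|(I\cap J)\setminus L|.
\]
In a group, $u=|L|=r+r'-2\ell-v\ge1$, and each $L$ arises from at most $3^u\binom m\ell$ pairs $(I,J)$. Since $\Pi_L$ has norm at most $2^u$ on $L^q$, (T3) and \eqref{eq:mult} bound the $L^q$ norm of the group by
\begin{equation}\label{eq:group}
C^{r+r'}\,\Theta\,|Q^a_r|\,|Q^{a'}_{r'}|\,\max|c_{IJ}|,\qquad
\Theta^2=\frac{\binom mu\binom m\ell^2}{\binom mr\binom m{r'}},
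\end{equation}
the maximum being over the group. Using $u!\,\ell!^2\ge3^{-u-2\ell}(u+2\ell)!$, we get
\[
\Theta^2\le2^{r+r'}m^{-v}\frac{r!\,r'!}{u!\,\ell!^2}\le6^{r+r'}m^{-v}\frac{(r+r')!}{(r+r'-v)!}\le6^{r+r'}\Big(\frac{2D}m\Big)^v .
\]
Every group contains a small factor.
\begin{itemize}
\item If $v\ge1$, then $\Theta$ supplies $\sqrt{D/m}$.
\item If $v=\ell=0$, then $I,J$ are disjoint and $c_{IJ}$ supplies $D^2/m$.
\item If $v=0$ and $\ell\ge1$, then $\Pi_L$ just integrates over $I\cap J$. What remains is multilinear in $\eta_L$, and its tensor is the contraction of $Q_r^a$ and $Q_{r'}^{a'}$ through $\Lambda^{\otimes\ell}$. Since $u\ge1$, one of $r,r'$ exceeds $\ell$, say $r$. The contraction has Euclidean norm at most $C^\ell\|Q_r^a\|_\flat|Q_{r'}^{a'}|$. So $\|Q^a_r\|_\flat$ may replace $|Q^a_r|$ in \eqref{eq:group}, and it supplies $\sqrt{p/n}$.
\end{itemize}
There are at most $(r+1)(r'+1)$ groups for given $r,r'$. Summing with \eqref{eq:Q} gives $C(\sqrt{D/m}+D^2/m+\sqrt{p/n})\le n^{-\eps/9}$.
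\end{proof}

The next step uses the Stein approach to de Jong's theorem \cite{deJong,DP} and the interpolation of \cite{CCK}; see \cite{Koike} for maxima of homogeneous sums of scalar variables.

\begin{proposition}\label{p:clt}
Let $\mathcal A$ have at most $n^8$ indices, $W=(W_a)_{a\in\mathcal A}$, and $\zeta\sim\mathcal N(0,(V_{aa'})_{a,a'\in\mathcal A})$. Then, for $\Phi$ with three bounded derivatives,
\[
\E\max_{a,a'\in\mathcal A}|\hat V_{aa'}-V_{aa'}|\le Cn^{-\eps/10},\qquad
|\E\Phi(W)-\E\Phi(\zeta)|\le C\mathcal L(\Phi)\,n^{-\eps/10}.
\]
\end{proposition}

\begin{proof}
Put
\[
\tau_{aa'}=\sum_k\tilde\Delta_k^a\Delta_k^{a'}=\sum_{I,J\ne\emptyset}\frac{|I\cap J|}{|I|}h_I^ah_J^{a'}.
\]
Since $\E h^a_Ih^{a'}_J=0$ for $I\ne J$, both $\hat V_{aa'}$ and $\tau_{aa'}$ have mean $V_{aa'}$. Proposition~\ref{p:prod} applies to both, and a maximum over $N$ variables costs $N^{1/q}$ in $L^q$. This proves the first claim, and the same bound for $\tau$.

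Take $\zeta$ independent of $W$, and let $W^t=\sqrt t\,W+\sqrt{1-t}\,\zeta$. Gaussian integration by parts gives
\[
2\frac{d}{dt}\E\Phi(W^t)=t^{-1/2}\sum_a\E\,W_a\partial_a\Phi(W^t)-\sum_{a,a'}V_{aa'}\E\,\partial_{aa'}\Phi(W^t).
\]
Now $W_a=\sum_k\tilde\Delta_k^a$. The vector $W-\Delta_k$ does not involve $\eta_k$, so $\E\,\tilde\Delta_k^a\,\partial_a\Phi(W^t-\sqrt t\Delta_k)=0$. Subtract these terms and apply Taylor's formula at $W^t$, with integral remainder. The right side is then at most, in modulus,
\[
\mathcal L(\Phi)\Big(\E\max_{a,a'}|\tau_{aa'}-V_{aa'}|+\sum_k\E\max_a|\tilde\Delta_k^a|\max_a|\Delta_k^a|^2\Big).
\]
By \eqref{eq:mom}, the last sum is at most $Cn^{\eps/100}m^{-1/2}$. Integrate over $t\in(0,1)$.
\end{proof}

\begin{proposition}\label{p:cov}
Relations \eqref{eq:V} hold uniformly in $a,a'$. If $\gamma_{ij}(\lambda)=0$, then $\tr\boldsymbol\Omega\ge cp$.
\end{proposition}

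\begin{proof}
The terms of \eqref{eq:W} with $|I|\ge2$ are uncorrelated with the linear terms, and by \eqref{eq:Q} and \eqref{eq:mult} their variance is $O(\rho)$. By Proposition~\ref{p:hol}, $|\nabla P_a(\theta)-\nabla f_a(\theta)|=o(1)$. Since $mb/n\to1$, it remains to show that the variables $\nabla f_a(\theta)[\eta_1]$ have covariance $\Omega_{aa'}+o(p)$.

Differentiating \eqref{eq:yw} at $\theta$ in a direction $U$ gives
\[
\dot{\mathbf A}=[\Ab F_U]\Gamma^{-1},\qquad\dot\Sigma=(\Ab F_U)_0-[\Ab F_U]\mathbf A^T,
\]
where a subscript $u$ denotes the coefficient of $z^u$. The gradient of $\gamma_a$ in $(\mathbf A,\Sigma)$ has norm at most $C\sqrt p$. Hence $\nabla f_a(\theta)[U]=\sum_{u=0}^p\langle B_u,(\Ab F_U)_u\rangle$ for a tuple $B$ with $|B|\le C\sqrt p$.

Take $U=Y_1$ and replace $(\Ab F_{Y_1})_u$ by $b^{-1}\sum_{t\in T_1}w(t)x(t-u)^T$. Then $\dot{\mathbf A}$ becomes the usual linear term of least squares, and $\dot\Sigma$ becomes $b^{-1}\sum_{t\in T_1}w(t)w(t)^T$. Their joint covariance is exactly $b^{-1}$ times \eqref{eq:classical}.

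Before and after the replacement we have a quadratic form in $x$. Its $(t_1,t_2)$ blocks are, respectively,
\[
\frac{1\{\max(t_1,t_2)\in T_1\}}b\sum_{t\in\mathbb Z}\Ab_{t-t_1}^TB_{t-t_2}
\qquad\text{and}\qquad
\frac1b\sum_{t\in T_1}\Ab_{t-t_1}^TB_{t-t_2},
\]
with $\Ab_u=B_u=0$ outside $0\le u\le p$. These agree unless $t_2$ is within $p$ of an end of $T_1$. By Parseval's identity, each block column has Euclidean norm at most $M|B|/b$. So by (T1) the replacement error has standard deviation at most $Cp/b=o(\sqrt{p/b})$. This proves \eqref{eq:V}.

If $H_{ij}(z)=0$, only the variation of $H_{ij}$ contributes to $\boldsymbol\Omega$. Let $v$ stack the vectors $z^lH(z)e_j$, $1\le l\le p$, so that $|v|^2\ge p/M^2$. Then
\[
\tr\boldsymbol\Omega=\frac{s^2\,(H\Sigma H^*)_{ii}}{(HSH^*)_{ii}}\;v^*\Gamma^{-1}v\ge cp .\qedhere
\]
\end{proof}

\subsection{Confidence Interval Theorem}

\begin{theorem}\label{thm:ci}
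For every $M,\eps$ there is $c_0>0$ such that, under (A1)--(A3):
\begin{enumerate}
\item[(a)] The normal law \eqref{eq:ci} holds whenever $\liminf\mathbf g^T\boldsymbol\Omega\mathbf g/p>0$.
\item[(b)] For every sequence of sets $\mathcal T$, the band has coverage \eqref{eq:band} and width \eqref{eq:width}.
\item[(c)] If $\liminf\sup_{\mathcal T}\tr\boldsymbol\Omega/p>0$, its coverage tends to $1-\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Pass to a subsequence on which $\mathbf g$ and $\mathbf V$ converge. By Proposition~\ref{p:clt}, $\mathbf W=\sqrt{n/p}\,(\tilde{\mathbf g}-\mathbf g)$ tends in law to $\mathcal N(0,\lim\mathbf V)$, and $\hat{\mathbf V}-\mathbf V\to0$ in probability. Also
\[
\sqrt{n/p}\,(|\tilde{\mathbf g}|^2-|\mathbf g|^2)=2\mathbf g^T\mathbf W+\sqrt{p/n}\,|\mathbf W|^2,
\]
and $\lim\mathbf g^T\mathbf V\mathbf g>0$ by \eqref{eq:V}. Slutsky's lemma gives \eqref{eq:ci}.

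(b) Let $\mathsf M=\sqrt{n/p}\,\sup_{\mathcal T}|\tilde\gamma_{ij}(\lambda)-\gamma_{ij}(\lambda)|$. By \eqref{eq:mom}, for $\varphi=0,\pi/2$,
\[
\sum_{i,j}\E\int_0^{1/2}\big(W_a^2+(\partial_\lambda W_a)^2\big)\,d\lambda\le CK^2p^2\le Cn^2 .
\]
So the supremum of the field and its H\"older-$1/2$ constant in $\lambda$ are $O_P(n)$. The frequency net has mesh $n^{-4}$, and the angle grid recovers a modulus up to a factor $\cos(\pi/2n)$. Therefore $\mathsf M=\max_{\mathcal A}W_a+O_P(1/n)$.

Let $\delta=\log^{-2}n$, and let $\mathsf F$ be the distribution function of $\max_{\mathcal A}\zeta_a$. By Proposition~\ref{p:clt} and (T4), there is $\beta_n\to0$ such that for all $y$,
\begin{equation}\label{eq:levy}
\mathsf F(y-\delta/4)-\beta_n\le\Pr\{\mathsf M\le y\}\le\mathsf F(y+\delta/4)+\beta_n .
\end{equation}
Interpolating in the same way between $\mathcal N(0,\hat V^+)$ and $\mathcal N(0,V)$ gives an error at most $\mathcal L(\Phi)\max|\hat V^+-V|\le2\mathcal L(\Phi)\max|\hat V-V|$. After enlarging $\beta_n$, with probability tending to one \eqref{eq:levy} therefore also holds for the distribution that defines $\hat c$. On that event,
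\begin{equation}\label{eq:quant}
\mathsf F^{-1}(1-\alpha-\beta_n)-\delta/4\le\hat c\le\mathsf F^{-1}(1-\alpha+\beta_n)+\delta/4 .
\end{equation}
The left inequalities of \eqref{eq:levy} and \eqref{eq:quant} give \eqref{eq:band}.

Within one link, $\|\zeta_a-\zeta_{a'}\|_2\le C(p|\lambda-\lambda'|+|\varphi-\varphi'|)$ by \eqref{eq:mom}. Dudley's entropy bound gives $\E\max_{\mathcal A}|\zeta_a|\le C\sqrt{\log(Kp)}$. With Markov's inequality and \eqref{eq:quant}, this proves \eqref{eq:width}.

(c) By \eqref{eq:V} and the increment bound, some $a^*\in\mathcal A$ has variance bounded away from zero. The grid is closed under $\varphi\mapsto\varphi+\pi$, so $\max_{\mathcal A}\zeta_a\ge|\zeta_{a^*}|$. The coordinates with standard deviation below $1/\log n$ have maximum modulus $O_P(\log^{-1/2}n)$, so with probability tending to one they do not affect the maximum. Apply Nazarov's inequality to the others. It shows that $\mathsf F$ gives mass at most $C\delta\log^{3/2}n+o(1)=o(1)$ to any interval of length $3\delta$. The right inequalities of \eqref{eq:levy} and \eqref{eq:quant} now bound the coverage by $1-\alpha+o(1)$.
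\end{proof}

\subsection{Null Hypothesis Test}

\begin{theorem}\label{thm:null}
Assume (A1)--(A3), with $c_0$ as in Theorem~\ref{thm:ci}.
\begin{enumerate}
\item[(a)] If $\gamma_{ij}(\lambda)=0$, then \eqref{eq:null} holds. The test that uses the positive parts of the eigenvalues of $\hat{\mathbf V}$ as weights has asymptotic size $\alpha$.
\item[(b)] Declare a triple of $\mathcal T$ active when $|\tilde\gamma_{ij}(\lambda)|>\hat r$. With probability at least $1-\alpha-o(1)$, no triple with $\gamma_{ij}(\lambda)=0$ is declared active, and every triple with $|\gamma_{ij}(\lambda)|>2C_\alpha\sqrt{p\log(Kp)/n}$ is. If DTF vanishes on all of $\mathcal T$, the probability of any declaration tends to $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under $H_0$ the statistic is $|\mathbf W|^2$. Along a subsequence on which $\mathbf V$ converges, diagonalizing the limit gives the weighted $\chi^2$ law. By Proposition~\ref{p:cov} the weights have a positive sum, so its distribution function is continuous, and strictly increasing on $(0,\infty)$. This gives uniform convergence, and convergence of the estimated quantile, proving (a). Part (b) follows from Theorem~\ref{thm:ci}(b), (c) and Proposition~\ref{p:cov}.
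\end{proof}

\subsection{Optimality and the Examples}\label{sec:opt}

Parts (a) and (b) below use a second moment argument over a hidden direction, as in \cite{CG} for regression. Part (b) also uses the argument behind the convolution theorem \cite{vdV}.

\begin{theorem}\label{thm:opt}
Consider Gaussian models obeying (A1), with $K\ge3$ and $p\le n^{1-\eps}$, and any $\lambda$.
\begin{enumerate}
\item[(a)] Let $r_n=o(\min\{1,p\sqrt K/n\})$. For every test of white noise against $|\gamma_{21}(\lambda)|\ge r_n$, the size and the largest type II error sum to at least $1-o(1)$. In particular, if $Kp/n\to\infty$, no estimator of $\gamma_{21}(\lambda)$ has error $O_P(\sqrt{p/n})$ uniformly.
\item[(b)] If $\liminf Kp/n>0$, there is no estimator $\hat\gamma$ for which the law of $\sqrt{n/p}\,(\hat\gamma-\gamma_{21}(\lambda))$ is at vanishing bounded Lipschitz distance from $\mathcal N(0,\boldsymbol\Omega/p)$ along every sequence of models.
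\item[(c)] If $Kp\to\infty$ and $Kp\le n$, then for every estimator and large $n$ there is a model under which, with probability at least $1/2$, its largest error over links and frequencies is at least $c\sqrt{p\log(Kp)/n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first analyse Example~\ref{ex:hidden}. Put $v(z)=\psi(z)(e_1+z^he_2)$. The inverse spectral density of \eqref{eq:hidden} is $I+R$, where
\[
R=-\kappa(v\omega^T+\omega v^*)+\kappa^2vv^*
\]
has degree at most $2h-1\le p$. Work with $3\times3$ matrices in the basis $e_1,e_2,\omega$, and norm a polynomial by the sum of the norms of its coefficients. Let $\Pi_+$ keep the positive powers of $z$, together with the strict upper triangle and half the diagonal of the constant term.

For small $\kappa$, the map $B\mapsto\Pi_+(R-B^*B)$ is a contraction on a ball of radius $O(\kappa)$ of real polynomials of degree at most $p$, uniformly in $p$. Its fixed point satisfies $I+R=(I+B)^*(I+B)$ and
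\[
B=-\kappa v\omega^T+\kappa^2\Pi_+(vv^*-|v|^2\omega\omega^T)+O(\kappa^3).
\]
The process is thus an autoregression obeying (A1), with $\Ab=(I+B(0))^{-1}(I+B)$ and $\Sigma=I+O(\kappa)$. The entry $(vv^*)_{21}=z^h|\psi|^2$ contains only positive powers, $(v\omega^T)^2=0$, and $B(0)$ is upper triangular. Hence, in all three forms,
\begin{equation}\label{eq:g21}
\gamma_{21}(\lambda)=-\kappa^2z^h|\psi(z)|^2+O(\kappa^3).
\end{equation}
Changing the signs of $\omega$ only flips channels $3,\dots,K$, so it leaves $\gamma_{21}$ and $\boldsymbol\Omega$ unchanged.

Let $\mathbb P_0$ be the white noise law, and $\mathbb Q$ the mixture of \eqref{eq:hidden} over uniform signs. Add to the data the entire path of $(x_1,x_2)$, which has the same law under both. Given this path, the other channels undergo a Gaussian shift. So, with $\Xi=\kappa^2\sum_{t=1}^ny(t)^2$,
\begin{equation}\label{eq:chi}
\E_0\big[(d\mathbb Q/d\mathbb P_0)^2\mid x_1,x_2\big]=\E_{\omega,\omega'}e^{\Xi\,\omega^T\omega'}\le\exp\frac{\Xi^2}{2(K-2)},\qquad \E\,\Xi\le\frac{4\kappa^2n}p .
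\end{equation}

(a) Take $\kappa^2=5r_n$. Then $|\gamma_{21}(\lambda)|\ge r_n$ by \eqref{eq:g21}, while $\Xi=o_P(\sqrt K)$. By \eqref{eq:chi}, the total variation distance between $\mathbb Q$ and $\mathbb P_0$ tends to zero. If $Kp/n\to\infty$, we can take $r_n\gg\sqrt{p/n}$.

(b) Take $\kappa^2=\sqrt{p/n}$. Then $\Xi=O_P(\sqrt K)$, so $\mathbb Q$ is contiguous to $\mathbb P_0$ by \eqref{eq:chi}. Suppose $\hat\gamma$ exists. Let $\varphi$ be the argument of \eqref{eq:g21}, $g_l=\re(e^{-\jj\varphi}z^l)$, and
\[
S_n=\sqrt{n/p}\,\re(e^{-\jj\varphi}\hat\gamma),\qquad
S_n'=(np)^{-1/2}\sum_{t=1}^nx_2(t)\sum_{l=1}^pg_lx_1(t-l).
\]
Pass to a subsequence on which $p^{-1}\sum_lg_l^2\to\sigma^2$ and $(S_n,S_n')$ converges in law under $\mathbb P_0$ to some $(S,S')$. Both marginals are $\mathcal N(0,\sigma^2)$.

For fixed $\tau$, consider the model with $\Sigma=I$ whose only nonzero coefficients are $A(l)_{21}=\tau g_l/\sqrt{np}$. By (T1) and $p/n\to0$, its log likelihood ratio to $\mathbb P_0$ is $\tau S_n'-\tau^2\sigma^2/2+o_P(1)$. By assumption, the limit law of $S_n$ under this model has mean $\tau\sigma^2$. Le Cam's third lemma gives $\E\,Se^{\tau S'-\tau^2\sigma^2/2}=\tau\sigma^2$. Differentiating at $\tau=0$ gives $\E SS'=\sigma^2$, so $S=S'$.

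Thus $S_n-S_n'\to0$ in probability under $\mathbb P_0$, and by contiguity under $\mathbb Q$. But $S_n'$ has the same law under both, so $S_n$ has a centered limit under $\mathbb Q$. The assumed law centers it at $\sqrt{n/p}\,|\gamma_{21}(\lambda)|\ge1/5$, a contradiction.

(c) Let $r^2=p\log(Kp)/(2n)$, which tends to zero. For $2\le i\le K$ and integers $0\le u\le p/2$, take the model with $\Sigma=I$ whose only nonzero coefficients are $A(l)_{i1}=(r/p)\cos(2\pi ul/p)$. At the link $1\to i$ and frequency $u/p$, this model has $|\gamma_{i1}|\ge r/3$ and all the others have $\gamma_{i1}=0$. There are at least $Kp/4$ models. Each has Kullback--Leibler divergence at most $nr^2/(2p)=\frac14\log(Kp)$ from $\mathbb P_0$. Fano's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ls}]
Here $w=\xi$ and $\Gamma=\operatorname{diag}(1,2,\frac43,\dots,\frac43)$. Put
\[
N=\frac1n\sum_tw(t)x(t-1)^T,\qquad R=\frac1n\sum_tx(t-1)x(t-1)^T-\Gamma .
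\]
Their entries are $O_P(n^{-1/2})$. By (T1) and a net, their operator norms are $O_P(\sqrt{K/n})$. We have $\hat A(1)-A(1)=N(\Gamma+R)^{-1}$, $e_1^TH=e_1^T$ and $He_2=e_2$. Expanding to second order and using $K\gg\sqrt n$,
\[
\hat H_{12}(z)=-\frac{3z}8\sum_{k\ge3}N_{1k}R_{k2}+\frac{3z^2}{8-4z}\sum_{k\ge3}N_{1k}N_{k2}+o_P(K/n).
\]
Given the first two channels, the summands are i.i.d.\ in $k$, with standard deviation $O_P(1/n)$. Their conditional means are, respectively,
\[
\frac4{3n^2}\sum_{t,u}2^{-|t-u|}w_1(t)x_2(u-1)\quad\text{and}\quad\frac1{n^2}\sum_{u<t}2^{-(t-1-u)}w_1(t)x_2(u-1).
\]
Since $\E w_1(t)x_2(u-1)=1\{u=t+2\}$, the law of large numbers shows that these are $(1/3+o_P(1))/n$ and $o_P(1/n)$. This gives \eqref{eq:ls}.
\end{proof}

\end{document}
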